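\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lem]{Remark}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assum}[lem]{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\rm(\roman*),noitemsep}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Pic}{\Pi^{\mathrm{cal}}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\dv}{div}

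\begin{document}

\title{Ergodic robust growth under drift restrictions:\\ duality, volatility targeting and the relevance of stochastic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust growth in a market with prices $X$ and non-traded factors $Y$ whose covariance and invariant law are given. The drift is known to lie in a state-dependent convex set, and positions may be subject to convex constraints. We assume throughout that one stationary admissible model and an integrable Lyapunov function exist. If large drifts are either excluded or profitable to the investor, we prove a duality formula for the robust growth rate in terms of generating functions. The formula requires no continuity of the inputs and allows a degenerate joint covariance. Under continuity and interior-point conditions we then solve three cases. First, if the Sharpe ratio of the market is bounded and the local dynamics of $Y$ are unknown, the optimal strategy is a functionally generated portfolio scaled down to a volatility target. The factor can therefore matter without any information on its drift, and in an example it raises the robust growth rate by an arbitrarily large multiple. Second, if the drift of $Y$ is known up to a bounded error, we find the exact size of error at which the factor becomes useless. This answers a question of Itkin, Koch, Larsson and Teichmann for such restrictions. Third, with unrestricted drifts the factor stays useless under trading constraints. For stocks with integrable relative variances, this determines the robust growth rate over all long-only portfolios, which Itkin and Larsson left open.
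\end{abstract}

\section{Introduction}

This paper concerns an investor who knows the covariance structure and the invariant law of a market, and who has only rough information about drifts. The quantity of interest is
\[
\lambda_\Pi=\sup_{\theta\in\Theta}\inf_{\P\in\Pi}g(\theta;\P),
\]
where $g(\theta;\P)$ is the long-run growth rate of the strategy $\theta$ in the model $\P$. A model is a joint law for a $d$-dimensional price process $X$ and an $m$-dimensional factor process $Y$, which cannot be traded. We ask when, and how, a robust investor should use $Y$.

The problem goes back to Fernholz's call for a theory of portfolio choice based on observable quantities \cite[Problems~3.1.7 \& 3.1.8]{F}. Kardaras \& Robertson \cite{KR} took the covariance and the invariant density of $X$ as inputs. They proved that the optimal strategy is \emph{functionally generated}, that is, of the form $\nabla\phi(X)$. Itkin, Koch, Larsson \& Teichmann \cite{IKLT} let the covariance $c_X(X,Y)$ depend on a factor. They found that the optimal strategy still has the form $\nabla\phi(X)$, so that it does not react to volatility at all. In \cite[Section~6.1]{IKLT} they asked what happens if the drift of $Y$ is restricted. Binkert, Itkin, Mangers Bastian \& Teichmann \cite{BIMT} solved the case in which this drift is known exactly and the inputs are smooth and elliptic. The optimal strategy is then $\nabla_x\phi(X,Y)$. Itkin \& Larsson \cite{IL} studied long-only constraints without a factor. They optimized over concavely generated portfolios and, for two stocks, over feedback portfolios. The problem over all long-only portfolios remained open.

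In these works each drift is either known exactly or completely free, and the drift of $X$ is always free. In particular the adversary may use arbitrarily large Sharpe ratios. The proofs rest on strategies whose growth rate is the same in every model. Once drifts are restricted by inequalities, optimal strategies need not have this property.

We allow the drift of $Z=(X,Y)$ to range over a closed convex set $B(Z_t)$, and the position over a closed convex set $C(Z_t)$. The standing hypothesis is that one stationary admissible model and an integrable Lyapunov function exist (Assumption~\ref{ass:ref}). Theorem~\ref{thm:main} adds a coercivity condition on $B$. It identifies $\lambda_\Pi$ with the least growth rate among solutions of a stationary Fokker--Planck equation, and with a supremum over generating functions. The inputs need only be measurable and locally bounded, and only the block $c_X$ of the covariance needs to be elliptic. For continuous inputs (Assumption~\ref{ass:reg}) we obtain three further results.

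\emph{Volatility targeting} (Theorem~\ref{thm:sharpe} and Corollary~\ref{cor:target}). Suppose that the local dynamics of $Y$ are unknown, as in \cite{IKLT}, and that the instantaneous Sharpe ratio of the market is at most $s$. This is a good-deal bound in the spirit of \cite{CS}. If the reference model has a continuous asset drift and satisfies the bound strictly, the optimal strategy is
\begin{equation}\label{eq:intro}
\hat\theta_t=\min\left\{1,\ \frac{s}{\sqrt{\nabla\hat\phi(X_t)^\top c_X(X_t,Y_t)\nabla\hat\phi(X_t)}}\right\}\nabla\hat\phi(X_t)
\end{equation}
for a function $\hat\phi$ of prices alone. It strictly improves on the strategy of \cite{IKLT} exactly when the volatility of that strategy exceeds $s$ on a set of positive measure. Scaling positions by volatility is common in practice; see \cite{BS,MM}. Here the rule follows from the observable inputs and the single number $s$, without a model for expected returns.

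\emph{A sharp threshold} (Corollary~\ref{cor:kappa}). If the drift of $Y$ is known up to an error of size $\kappa$, the generating function pays a total variation penalty in $y$. The factor is useful if and only if $\kappa$ is below a threshold $\kappa^*\in[0,\infty]$, which we identify.

\emph{Irrelevance under constraints} (Theorem~\ref{thm:free}). Suppose the drift of $X$ is free and the free directions of the drift of $Y$ satisfy H\"ormander's condition. Then the value is that of the best admissible functionally generated portfolio, for a class of constraints that includes the long-only constraint.

The proofs draw on several known ideas. Duality over occupation measures is classical in stochastic control \cite{FV,KS}, and appears with prescribed marginals in \cite{MT}. Pointwise saddle points are used for robust portfolio choice in \cite{NN}. We pass from Fokker--Planck equations to processes by the superposition principle \cite{T}, which goes back to \cite{Ech}. Two further steps are needed. The processes so obtained need not be ergodic, and we repair this by running the reference model during short random intervals. The device resembles the hybrid kernels of Markov chain Monte Carlo \cite{Ti}. Moreover, a free factor violates the coercivity condition, and we reach that case by a limiting argument in which the dependence of the generating function on $y$ disappears.

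Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:heur} explains the approach. Assumptions are in Section~\ref{sec:ass} and results in Section~\ref{sec:results}. Sections~\ref{sec:disc} and~\ref{sec:ex} contain a discussion and examples. Appendix~\ref{app:A} constructs the adversarial models, and Appendix~\ref{app:B} contains the remaining proofs.

\section{Setup}\label{sec:setup}

Let $d\ge1$ and $m\ge0$, let $E\subset\R^d$ and $D\subset\R^m$ be nonempty connected open sets, and put $F=E\times D$. If $m=0$ then $D$ is a point. We write $z=(x,y)$ for points of $F$ and $b=(b_X,b_Y)$ for vectors in $\R^{d+m}$. The process $Z=(X,Y)$ is the coordinate process on $C([0,\infty);F)$, with its right-continuous natural filtration. The inputs are:
\begin{enumerate}
\item a Borel probability measure $\mu$ on $F$;
\item a Borel map $c$ from $F$ to the positive semidefinite $(d+m)\times(d+m)$ matrices, whose upper left $d\times d$ block $c_X$ is invertible, with $c$ and $c_X^{-1}$ locally bounded;
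\item nonempty closed convex sets $B(z)\subset\R^{d+m}$ and $C(z)\subset\R^d$ with $0\in C(z)$, such that the distance from any fixed point to either set is Borel in $z$.
\end{enumerate}
We set $\sigma=c_X^{1/2}$. Stability of the market is expressed by the ergodic property
\begin{equation}\label{eq:erg}
\lim_{T\to\infty}\frac1T\int_0^Tf(Z_t)\,dt=\int_Ff\,d\mu,\qquad\P\text{-a.s.}
\end{equation}

\begin{defn}[Admissible classes of measures]
Let $\Pi^X$ be the set of laws $\P$ under which \eqref{eq:erg} holds for every locally bounded $f\in L^1(\mu)$ and $X$ is a semimartingale with $\langle X\rangle=\int_0^\cdot c_X(Z_t)\,dt$. We consider two subclasses.
\begin{enumerate}
\item $\Pi(B)$ consists of those $\P\in\Pi^X$ under which $Z=Z_0+\int_0^\cdot b_t\,dt+M$, where $b_t\in B(Z_t)$ and $M=(M^X,M^Y)$ is a local martingale with $\langle M\rangle=\int_0^\cdot c(Z_t)\,dt$.
\item For sets $B_X(z)\subset\R^d$, $\Pi^X(B_X)$ consists of those $\P\in\Pi^X$ under which the finite variation part of $X$ is $\int_0^\cdot u_t\,dt$ with $u_t\in B_X(Z_t)$.
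\end{enumerate}
\end{defn}

In $\Pi^X$ and $\Pi^X(B_X)$ the factor need not be a semimartingale. The class $\Pi_0$ of \cite{IKLT} is $\Pi^X$ with an added tightness condition.

We call a law \emph{calibrated} if $Z_t$ has law $\mu$ for every $t$ and \eqref{eq:erg} holds for every $f\in L^1(\mu)$. The calibrated members of $\Pi(B)$ form the class $\Pic(B)$. Our upper bounds use only these laws, so it makes no difference whether tightness is imposed. We call $\P\in\Pi^X$ \emph{tame} if \eqref{eq:erg} holds for every $f\in L^1(\mu)$ and the finite variation part of $X$ is $\int_0^\cdot u_t\,dt$ with
\[
\limsup_{T\to\infty}\frac1T\int_0^T|\sigma^{-1}(Z_t)u_t|^2\,dt<\infty,\qquad\P\text{-a.s.}
\]
The number $|\sigma^{-1}(Z_t)u_t|$ is the largest instantaneous Sharpe ratio available in the market.

A \emph{strategy} is a predictable process $\theta$ with $\theta_t\in C(Z_t)$. If it is $X$-integrable under $\P$, its wealth is the stochastic exponential $V^\theta=\mathcal E(\int_0^\cdot\theta_t^\top dX_t)$. As in \cite{KR,IKLT}, its growth rate is
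\[
g(\theta;\P)=\sup\Big\{a\in\R:\lim_{T\to\infty}\P(T^{-1}\log V_T^\theta\ge a)=1\Big\}.
\]
Let $g^*(\P)$ be the supremum of $g(\theta;\P)$ over all such strategies. Given a class $\Pi$, let $\Theta$ be the set of strategies that are $X$-integrable under every $\P\in\Pi$. Then
\[
\lambda_\Pi:=\sup_{\theta\in\Theta}\inf_{\P\in\Pi}g(\theta;\P)\le\inf_{\P\in\Pi}g^*(\P).
\]
We identify a Borel function $\theta:F\to\R^d$ with the feedback process $\theta(Z_t)$. Let $\Hcal$ be the Hilbert space of such functions with inner product $\langle\theta,\theta'\rangle=\int_F\theta^\top c_X\theta'\,d\mu$ and norm $\|\cdot\|$.

\section{Heuristic argument}\label{sec:heur}

The definitions and pointwise relations in this section are rigorous and are used in the proofs. The statements about long-run behaviour are justified in Section~\ref{sec:results}.

If $X$ has drift $u$, the local growth rate of the position $\theta$, and its maximal value, are
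\[
\gamma(z,\theta,u)=\theta^\top u-\tfrac12|\sigma(z)\theta|^2,\qquad k(z,u)=\max_{\theta\in C(z)}\gamma(z,\theta,u).
\]
The function $k$ is convex in $u$, and $0\le k\le\frac12|\sigma^{-1}u|^2$. The maximizer $\theta^*(z,u)$ is the projection of $c_X^{-1}u$ onto $C(z)$ in the norm $|\sigma\,\cdot\,|$. Hence
\begin{equation}\label{eq:concave}
\gamma(z,\theta,u)\le k(z,u)-\tfrac12|\sigma(\theta-\theta^*(z,u))|^2,\qquad\theta\in C(z).
\end{equation}
Taking $\theta=0$ gives $\frac12|\sigma\theta^*|^2\le k$.

We will twice use the following minimax theorem \cite[Chapter~6, Section~2, Theorem~7]{AE}.
\begin{itemize}
\item[(M)] Let $\mathcal L(v,w)$ be a real function on a product of two convex sets, the first lying in a Hausdorff locally convex space. Suppose that $\mathcal L$ is convex and lower semicontinuous in $v$ and concave in $w$, and that $\mathcal L(\cdot,w_0)$ has compact sublevel sets for some $w_0$. Then $\min_v\sup_w\mathcal L=\sup_w\inf_v\mathcal L$.
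\end{itemize}
For $q\in\R^{d+m}$ define
\begin{equation}\label{eq:h}
h(z,q)=\sup_{b\in B(z)}\{q^\top b-k(z,b_X)\}=\min_{\theta\in C(z)}\Big\{\tfrac12|\sigma\theta|^2+\sup_{b\in B(z)}(q^\top b-\theta^\top b_X)\Big\}.
\end{equation}
The second equality follows from (M). Where $h$ is finite, the minimizer is unique by strict convexity, and we denote it by $\vartheta(z,q)$. Both $h$ and $\vartheta$ are Borel \cite[Theorems~14.5 and~14.37]{RW}. By construction,
\begin{equation}\label{eq:key}
\gamma(z,\vartheta(z,q),b_X)\ge q^\top b-h(z,q)\qquad\text{for all }b\in B(z).
\end{equation}

To a function $\phi$ on $F$ we attach the strategy and the number
\begin{equation}\label{eq:Psi}
\theta^\phi(z)=\vartheta(z,\nabla\phi(z)),\qquad\Psi(\phi)=-\int_F\Big(\tfrac12\Tr(c\nabla^2\phi)+h(z,\nabla\phi)\Big)\,d\mu.
\end{equation}
Take $q=\nabla\phi(Z_t)$ in \eqref{eq:key}. The unknown drift then enters the right side only through $\nabla\phi(Z_t)^\top b_t$. By It\^o's formula and \eqref{eq:erg}, the time average of this term is the same in all models. So $\theta^\phi$ should earn at least $\Psi(\phi)$. This inequality takes the place of the growth rate invariance used in \cite{KR,IKLT,BIMT}.

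For the adversary, write $L^b\phi=\frac12\Tr(c\nabla^2\phi)+b^\top\nabla\phi$. Let $\Bcal$ be the set of $b\in L^1_\loc(\mu;\R^{d+m})$ such that $b(z)\in B(z)$ for $\mu$-a.e.\ $z$ and
\begin{equation}\label{eq:FP}
\int_FL^b\phi\,d\mu=0\qquad\text{for all }\phi\in C_c^2(F).
\end{equation}
An ergodic model with drift $b(Z_t)$ would hold every investor to the rate
\[
J(b)=\int_Fk(z,b_X(z))\,d\mu.
\]
Maximizing $\Psi$ is the Lagrangian dual of minimizing $J$ over $\Bcal$. However, the minimizer is only measurable and $c$ may be degenerate. The corresponding stochastic differential equation need not be well posed, and its solutions need not satisfy \eqref{eq:erg}. Theorem~\ref{thm:real} deals with this.

\section{Nondegeneracy assumptions}\label{sec:ass}

The first assumption is in force in all our results. It says that the inputs are compatible with one well-behaved model.

\begin{assum}[Reference model]\label{ass:ref}
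There is a locally bounded Borel map $b^0$, with $b^0(z)\in B(z)$ for all $z$ and $\eta^0:=c_X^{-1}b^0_X\in\Hcal$, such that:
\begin{enumerate}
\item\label{it:P0} some $\P^0\in\Pi(B)$ is stationary and gives $Z$ the drift $b^0(Z_t)$;
\item\label{it:U} some nonnegative $U\in C^2(F)$ has compact sublevel sets and satisfies
\[
\int_F\big(|\Tr(c\nabla^2U)|+\nabla U^\top c\nabla U+|\nabla U^\top b^0|\big)\,d\mu<\infty.
\]
\end{enumerate}
\end{assum}

The investor does not need to know $b^0$, which does not appear in \eqref{eq:Psi}.

\begin{remark}\label{rem:ref}
If $c$ and $b^0$ are smooth, $c$ is positive definite and $b^0$ solves \eqref{eq:FP}, then \ref{it:P0} follows from \ref{it:U}. Indeed, Lemma~\ref{lem:super} and pathwise uniqueness show that the diffusion started from $\mu$ does not explode and is stationary. An elliptic diffusion on a connected domain has at most one invariant law, so it is ergodic.
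\end{remark}

The second assumption says that large drifts are either excluded or profitable to the investor.

\begin{assum}[Coercivity]\label{ass:coer}
There is $\Lambda\in L^1(\mu)$, and for every $\varepsilon>0$ there is a locally bounded Borel function $\Lambda_\varepsilon$, such that for all $z\in F$ and $b\in B(z)$,
\[
|b|\le\Lambda_\varepsilon(z)+\varepsilon k(z,b_X),\qquad|\nabla U(z)^\top b|\le\Lambda(z)+k(z,b_X).
\]
\end{assum}

This fails when the drift of $Y$ is free. In that case we use the following instead.

\begin{assum}[Continuity]\label{ass:reg}
The measure $\mu$ has a continuous positive density $p$, the map $c_X$ is continuous, and $x\mapsto\int_D(1+\Tr c_X)p\,dy$ is finite and continuous. Moreover $U(x,y)=U_E(x)+U_D(y)$, where $U_E,U_D\ge0$ and $\nabla U_E\in\Hcal$.
\end{assum}

We now record the benchmark against which the factor will be measured. Let Assumptions~\ref{ass:ref} and~\ref{ass:reg} hold, and set
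\[
A(x)=\int_Dc_X(x,y)p(x,y)\,dy,\qquad G(\theta)=\langle\eta^0,\theta\rangle-\tfrac12\|\theta\|^2.
\]
For $\psi\in C_c^2(E)$, taking expectations in It\^o's formula under $\P^0$ gives
\begin{equation}\label{eq:ibp}
\langle\eta^0,\nabla\psi\rangle=-\tfrac12\int_E\Tr(A\nabla^2\psi)\,dx.
\end{equation}
Under any $\P\in\Pi^X$ we have
\begin{equation}\label{eq:master}
\log V_T^{\nabla\psi}=\psi(X_T)-\psi(X_0)-\tfrac12\int_0^T\big(\Tr(c_X\nabla^2\psi)+|\sigma\nabla\psi|^2\big)(Z_t)\,dt,
\end{equation}
and therefore $g(\nabla\psi;\P)=G(\nabla\psi)$. Let $\Gcal$ be the closure of $\{\nabla\psi:\psi\in C_c^2(E)\}$ in $\Hcal$, and let $\theta^{\rm fg}$ be the orthogonal projection of $\eta^0$ onto $\Gcal$. Put
\[
\lambda^{\rm fg}=\max_{\theta\in\Gcal}G(\theta)=\tfrac12\|\theta^{\rm fg}\|^2.
\]
Thus $\theta^{\rm fg}$ is the best functionally generated portfolio and $\lambda^{\rm fg}$ is its growth rate. By \eqref{eq:ibp}, both depend only on $A$.

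\section{Results}\label{sec:results}

\subsection{Main result}

\begin{thm}[Main result]\label{thm:main}
Let Assumptions~\ref{ass:ref} and~\ref{ass:coer} hold, and let $\Pic(B)\subset\Pi\subset\Pi(B)$. Then
\begin{equation}\label{eq:main}
\lambda_\Pi=\inf_{\P\in\Pi}g^*(\P)=\min_{b\in\Bcal}J(b)=\sup_{\phi\in C_c^2(F)}\Psi(\phi)<\infty.
\end{equation}
Let $\hat b$ be a minimizer and set $\hat\theta(z)=\theta^*(z,\hat b_X(z))$. Then $\hat\theta\in\Hcal$, and the following hold.
\begin{enumerate}
\item\label{it:m1} For $\phi\in C_c^2(F)$ we have $\theta^\phi\in\Theta$ and $g(\theta^\phi;\P)\ge\Psi(\phi)$ for all $\P\in\Pi$. Moreover $\|\theta^\phi-\hat\theta\|^2\le2(\lambda_\Pi-\Psi(\phi))$.
\item\label{it:m2} $g(\hat\theta;\P)\ge\lambda_\Pi$ for every tame $\P\in\Pi$.
\item\label{it:m3} Every feedback strategy $\theta\in\Hcal\cap\Theta$ satisfies
\begin{equation}\label{eq:loss}
\inf_{\P\in\Pi}g(\theta;\P)\le\lambda_\Pi-\tfrac12\|\theta-\hat\theta\|^2.
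\end{equation}
\end{enumerate}
\end{thm}

The proof has three ingredients. The first is the guarantee described in Section~\ref{sec:heur}.

\begin{lem}[Guarantee]\label{lem:guar}
Let Assumption~\ref{ass:ref} hold. Let $\phi\in C^2(F)$ be bounded, and suppose that $\Tr(c\nabla^2\phi)$, $\nabla\phi^\top c\nabla\phi$, $\nabla\phi^\top b^0$ and $h(\cdot,\nabla\phi)$ are locally bounded and $\mu$-integrable. Then $\theta^\phi$ is locally bounded and belongs to $\Hcal$,
\begin{equation}\label{eq:Psi0}
\Psi(\phi)=\int_F\big(\nabla\phi^\top b^0-h(z,\nabla\phi)\big)\,d\mu,
\end{equation}
and $\liminf_{T\to\infty}T^{-1}\log V_T^{\theta^\phi}\ge\Psi(\phi)$ a.s.\ under every $\P\in\Pi(B)$. If $B=B_X\times\R^m$ and $\phi$ depends only on $x$, this bound holds under every $\P\in\Pi^X(B_X)$.
\end{lem}

\begin{prop}[Duality]\label{prop:dual}
Let Assumptions~\ref{ass:ref} and~\ref{ass:coer} hold. Then every $\phi\in C_c^2(F)$ satisfies the hypotheses of Lemma~\ref{lem:guar}, and $\min_{\Bcal}J=\sup_{C_c^2(F)}\Psi<\infty$.
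\end{prop}

The third ingredient turns solutions of \eqref{eq:FP} into admissible models, with no change to $c$ or $\mu$.

\begin{thm}[Ergodic realization]\label{thm:real}
Let Assumption~\ref{ass:ref} hold, let $b\in\Bcal$ satisfy $\nabla U^\top b\in L^1(\mu)$, and let $\varepsilon>0$. There is $\P\in\Pic(B)$ under which $Z$ has drift
\[
b_t=(1-\pi_t)b(Z_t)+\pi_tb^0(Z_t).
\]
Here $\pi$ is predictable with values in $[0,1]$, and for every Borel $f\ge0$ and every $T>0$,
\begin{equation}\label{eq:pi}
\E\int_0^T\pi_tf(Z_t)\,dt\le\varepsilon(T+1)\int_Ff\,d\mu.
\end{equation}
\end{thm}

These three statements are proved in the appendices. Here and below we use that a continuous local martingale whose quadratic variation is $O(T)$ a.s.\ is itself $o(T)$ a.s.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=J(\hat b)$. Lemma~\ref{lem:guar} and Proposition~\ref{prop:dual} give $\lambda_\Pi\ge\lambda$ and the first sentence of \ref{it:m1}.

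For the upper bound write $\hat k(z)=k(z,\hat b_X(z))$ and $k^0(z)=k(z,b^0_X(z))$. Both are integrable, so $\hat\theta\in\Hcal$. By Assumption~\ref{ass:coer}, Theorem~\ref{thm:real} applies to $\hat b$. Let $\P$ be the resulting law, let $u_t$ be the drift of $X$ under $\P$, and put $\theta_t^*=\theta^*(Z_t,u_t)$. By convexity,
\[
\tfrac12|\sigma(Z_t)\theta_t^*|^2\le k(Z_t,u_t)\le\hat k(Z_t)+\pi_tk^0(Z_t).
\]
For any strategy $\theta$ that is $X$-integrable under $\P$, \eqref{eq:concave} yields
\[
\log V_T^\theta\le\int_0^Tk(Z_t,u_t)\,dt+\int_0^T(\theta_t^*)^\top dM_t^X+\log\mathcal E\Big(\int_0^\cdot(\theta_t-\theta_t^*)^\top dM_t^X\Big)_T.
\]
The second term is $o(T)$. The third is a.s.\ bounded above, being the logarithm of a positive local martingale. Thus, almost surely,
\[
T^{-1}\log V_T^\theta\le\lambda+N_T+o(1),\qquad N_T=\frac1T\int_0^T\pi_tk^0(Z_t)\,dt\ge0.
\]
If $a<g(\theta;\P)$, it follows that $\P(N_T\ge a-\lambda)\to1$. Then $a-\lambda\le\liminf_T\E N_T\le\varepsilon\int k^0d\mu$ by \eqref{eq:pi}. Hence $g^*(\P)\le\lambda+\varepsilon\int k^0d\mu$, and \eqref{eq:main} follows as $\varepsilon\to0$.

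For \ref{it:m3}, set $f=\hat k-\frac12|\sigma(\theta-\hat\theta)|^2\in L^1(\mu)$. Under the same law $\P$, \eqref{eq:concave} gives
\[
\gamma(Z_t,\theta(Z_t),u_t)\le f(Z_t)+\pi_t(|f|+k^0)(Z_t).
\]
The martingale part of $\log V^\theta$ is $o(T)$ because $\theta\in\Hcal$. The preceding argument shows that $g(\theta;\P)\le\int f\,d\mu+\varepsilon\int(|f|+k^0)\,d\mu$, which proves \eqref{eq:loss}.

Next, \eqref{eq:key} and \eqref{eq:concave} give $\nabla\phi^\top\hat b-h(z,\nabla\phi)\le\hat k-\frac12|\sigma(\theta^\phi-\hat\theta)|^2$. By \eqref{eq:FP} the left side integrates to $\Psi(\phi)$. This completes \ref{it:m1}.

Finally let $\P\in\Pi$ be tame, and let $\zeta^2$ be the upper limit in the definition of tameness, with $\zeta\ge0$. By the Cauchy--Schwarz inequality, $\hat\theta$ is $X$-integrable under $\P$ and
\begin{equation}\label{eq:tame}
\limsup_{T\to\infty}\frac1T\big|\log V_T^{\hat\theta}-\log V_T^{\theta}\big|\le\|\hat\theta-\theta\|\big(\zeta+\tfrac12\|\hat\theta+\theta\|\big)\quad\text{a.s.},\qquad\theta\in\Hcal.
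\end{equation}
Taking $\theta=\theta^\phi$ along a maximizing sequence for $\Psi$ proves \ref{it:m2}.
\end{proof}

\subsection{The case of a bounded Sharpe ratio}

We now leave the factor free, as in \cite{IKLT}, and restrict the drift of $X$. Functions on $E$ are regarded as functions on $F$. For $\phi\in BV_\loc(E)$ we write $\nabla\phi$ for a Borel density of the absolutely continuous part of its derivative. Continuity of set-valued maps refers to the Hausdorff distance; in particular, constant maps are continuous.

\begin{thm}[Free factor, bounded Sharpe ratio]\label{thm:sharpe}
Let $B=B_X\times\R^m$, and let Assumptions~\ref{ass:ref} and~\ref{ass:reg} hold. Suppose that $B_X$, $C$ and $b_X^0$ are continuous and that $b_X^0(z)$ is an interior point of $B_X(z)$ for every $z$. Suppose also that there is $s<\infty$ with $|\sigma^{-1}(z)u|\le s$ for all $z\in F$ and $u\in B_X(z)$. If $\Pic(B)\subset\Pi\subset\Pi^X(B_X)$, then
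\[
\lambda_\Pi=\inf_{\P\in\Pi}g^*(\P)=\sup_{\psi\in C_c^2(E)}\Psi(\psi).
\]
Moreover, there is $\hat\phi\in BV_\loc(E)$ such that
\[
\hat\theta(x,y)=\vartheta\big((x,y),(\nabla\hat\phi(x),0)\big)
\]
belongs to $\Hcal\cap\Theta$ and satisfies $g(\hat\theta;\P)\ge\lambda_\Pi$ for every $\P\in\Pi$. Inequality \eqref{eq:loss} holds, so $\hat\theta$ is the only optimal feedback strategy in $\Hcal$.
\end{thm}

The generating function thus depends on prices alone, while the strategy depends on the factor through the pointwise map $\vartheta$. When the Sharpe ratio bound is the only restriction, this map is explicit.

\begin{cor}[Volatility targeting]\label{cor:target}
Let $C=\R^d$, $B_X(z)=\{u:|\sigma^{-1}(z)u|\le s\}$ and $B=B_X\times\R^m$. Let Assumptions~\ref{ass:ref} and~\ref{ass:reg} hold, with $b_X^0$ continuous and $|\sigma^{-1}b_X^0|<s$ at every point. Let $\Pi$ be as in Theorem~\ref{thm:sharpe}. Then the optimal strategy $\hat\theta$ has the form \eqref{eq:intro}, and it satisfies
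\begin{equation}\label{eq:EL}
\dv\Big(\int_Dc_X\hat\theta\,p\,dy-\tfrac12\dv A\Big)=0
\end{equation}
in the sense of distributions on $E$. The robust growth rate is
\begin{equation}\label{eq:gain}
\lambda_\Pi=\tfrac12\int_F\min\{\nabla\hat\phi^\top c_X\nabla\hat\phi,\ s^2\}\,d\mu=\lambda^{\rm fg}+\tfrac12\|\hat\theta-\theta^{\rm fg}\|^2.
\end{equation}
Finally, $\lambda_\Pi>\lambda^{\rm fg}$ if and only if $\mu(|\sigma\theta^{\rm fg}|>s)>0$.
\end{cor}

\subsection{The case of a partially known factor drift}

Here the drift of $X$ is free, and that of $Y$ is known up to a bounded error, as in the $\kappa$-ignorance model of \cite{CE}. For a locally bounded Borel function $r\ge0$ and $\kappa\in[0,\infty)$, put
\[
B_\kappa(z)=\R^d\times\{v\in\R^m:|v-b_Y^0(z)|\le\kappa r(z)\}.
\]
With the convention $\inf\emptyset=\infty$, define
\[
\kappa^*=\inf\Big\{\kappa\ge0:\ \langle\eta^0-\theta^{\rm fg},\nabla_x\phi\rangle\le\kappa\int_Fr|\nabla_y\phi|\,d\mu\ \text{ for all }\phi\in C_c^2(F)\Big\}.
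\]

\begin{cor}[Sharp threshold]\label{cor:kappa}
Let $C=\R^d$ and $B=B_\kappa$. Let Assumptions~\ref{ass:ref} and~\ref{ass:reg} hold, and suppose that $r|\nabla U_D|\in L^1(\mu)$. Then Theorem~\ref{thm:main} applies, with $\theta^\phi=\nabla_x\phi$ and
\begin{equation}\label{eq:TV}
\lambda_\Pi=\sup_{\phi\in C_c^2(F)}\Big\{G(\nabla_x\phi)-\kappa\int_Fr|\nabla_y\phi|\,d\mu\Big\}.
\end{equation}
If $\kappa\ge\kappa^*$, then $\lambda_\Pi=\lambda^{\rm fg}$ and $\hat\theta=\theta^{\rm fg}$. If $\kappa<\kappa^*$, then $\lambda_\Pi>\lambda^{\rm fg}$ and $\hat\theta$ is not a.e.\ equal to a function of $x$ alone.
\end{cor}

The number $\kappa^*$ is a dual norm, analogous to the one Meyer \cite{Me} introduced for total variation denoising.

\subsection{The case of unrestricted drifts}

We call $B$ \emph{steerable} if there are smooth maps $\Gamma_1,\dots,\Gamma_d,W_1,\dots,W_l:F\to\R^m$ such that
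\[
B(z)\supset b^0(z)+\operatorname{span}\{(e_i,\Gamma_i(z)),\ (0,W_j(z)):\ i\le d,\ j\le l\},
\]
and such that, for every $x$, the vector fields $W_j(x,\cdot)$ and their iterated Lie brackets span $\R^m$ at every point of $D$. The basic example is $B=\R^{d+m}$. Let $\bar C(x)=\bigcap_{y\in D}C(x,y)$ be the set of positions that are allowed for all values of the factor.

\begin{thm}[Irrelevance under constraints]\label{thm:free}
Let Assumptions~\ref{ass:ref} and~\ref{ass:reg} hold, and let $B$ be steerable. Suppose that $C$ has closed graph and that $\bar C$ is continuous. Suppose also that there is $\varepsilon_0>0$ such that, for every $x$, the set $\bar C(x)$ contains $-\varepsilon_0\nabla U_E(x)$ and a neighbourhood of $0$. If $\Pic(B)\subset\Pi\subset\Pi^X$, then
\begin{equation}\label{eq:free}
\lambda_\Pi=\inf_{\P\in\Pi}g^*(\P)=\max\big\{G(\nabla\phi):\ \phi\in W^{1,2}_\loc(E),\ \nabla\phi\in\Hcal,\ \nabla\phi\in\bar C\text{ a.e.}\big\}.
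\end{equation}
A maximizer $\hat\phi$ satisfies $g(\nabla\hat\phi;\P)=\lambda_\Pi$ for every tame $\P\in\Pi$. There is also a strategy in $\Theta$ that earns at least $\lambda_\Pi$ under every $\P\in\Pi$. It is a buy-and-hold mixture of portfolios generated by smooth functions of $x$.
\end{thm}

\section{Discussion}\label{sec:disc}

\subsection{Dependence of $\hat\theta$ on $Y$}

With free drifts, the adversary of \cite{IKLT} gives $X$ the drift $c_X\theta^{\rm fg}$. Mean reversion is then concentrated in the volatile states, where it is least profitable. A Sharpe ratio bound limits how much mean reversion these states can carry. Since the market is stable, the rest must occur in other states. Strategy \eqref{eq:intro} exploits this. No knowledge of how $Y$ moves is used, and $Y$ enters only through the observable matrix $c_X(X,Y)$.

A bound on the market's Sharpe ratio differs from a limit on the investor's own volatility, which is the constraint $C(z)=\{\theta:|\sigma(z)\theta|\le s\}$. With free drifts, and under the hypotheses of Theorem~\ref{thm:free}, such a limit creates no gain from volatility timing. The investor can do no better than to hold positions that respect the limit for all values of the factor at once.

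\subsection{Relationship to \cite{KR,IKLT,BIMT}}

Take $B=\R^{d+m}$ and $C=\R^d$ in Theorem~\ref{thm:free}. The class $\Pi_0$ of \cite{IKLT} lies between $\Pic(B)$ and $\Pi^X$, so its value is $\lambda^{\rm fg}$. This is the conclusion of \cite{IKLT}, and of \cite{KR} when $m=0$. Formula \eqref{eq:TV} with $\kappa=0$ is the variational problem of \cite{BIMT}. Corollary~\ref{cor:kappa} connects the two.

Our hypotheses are not nested with theirs. We need less smoothness and no ellipticity in $y$, but we assume a Lyapunov function where they assume recurrence. They also obtain smooth optimizers and an exact worst-case diffusion. We construct models within $\varepsilon$ of the worst case, and we do not claim that the infimum over $\P$ is attained. We do not treat a degenerate $c_X$ or transaction costs.

\section{Examples}\label{sec:ex}

We write $\mathfrak n$ and $\Phi$ for the standard normal density and distribution function.

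\subsection{Lognormal volatility}

Let $E=D=\R$ and $\nu>0$, and take
\[
p(x,y)=p_X(x)\mathfrak n(y),\qquad p_X(x)=\frac1{2\cosh^2x},\qquad\sigma=e^{\nu y},\qquad c=\operatorname{diag}(\sigma^2,1).
\]
As in \cite[Section~7.4]{IKLT}, the volatility depends only on the factor and $p$ is a product. Under $\mu$, $\tanh x$ is uniform on $(-1,1)$. Put $s_*=e^{3\nu^2/2}$ and $R(y)=e^{2\nu^2}(\Phi(y-\nu)-\Phi(y-2\nu))$, and define
\[
b^0=\Big(-s_*\sigma\tanh x,\ -\frac y2-\frac{R(y)p_X''(x)}{2p(x,y)}\Big).
\]
This differs from the reversible drift $(-\sigma^2\tanh x,-y/2)$ by $(R'p_X',-Rp_X'')/(2p)$. The numerator is divergence free, so \eqref{eq:FP} holds. With $U=x^2+y^2$, Remark~\ref{rem:ref} shows that Corollary~\ref{cor:target} applies for every $s\ge s_*$.

Since $d=1$, Lemma~\ref{lem:approx} shows that $\Gcal$ consists of all elements of $\Hcal$ that depend only on $x$. Hence
\[
\theta^{\rm fg}(x)=-\tanh x,\qquad\lambda^{\rm fg}=\tfrac16e^{2\nu^2},
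\]
and no feedback strategy in $\Hcal$ that ignores $y$ earns more than $\lambda^{\rm fg}$ under $\P^0$. By \eqref{eq:ibp}, equation \eqref{eq:EL} says that $\hat\theta-\eta^0$ is orthogonal to $\Gcal$. Writing $\E$ for integration against $\mathfrak n(y)\,dy$, we obtain
\[
\hat\theta(x,y)=-\operatorname{sgn}(x)\min\{a(x),\ s/\sigma\},\qquad\text{where}\quad\E\min\{a(x)\sigma^2,\ s\sigma\}=e^{2\nu^2}|\tanh x|.
\]
Because $\sigma$ is unbounded, $\lambda_\Pi>\lambda^{\rm fg}$ for every finite $s\ge s_*$.

The gain can be large. Fix $x$ and let $\xi=\sigma|\hat\theta|\le s$. By H\"older's inequality,
\[
e^{6\nu^2}|\tanh x|^3=(\E\sigma\xi)^3\le(\E\sigma^{3/2})^2\,\E\xi^3\le e^{9\nu^2/4}s\,\E\xi^2.
\]
For $s=s_*$, integrating in $x$ gives $\lambda_\Pi\ge\frac18e^{9\nu^2/4}$. Thus $\lambda_\Pi/\lambda^{\rm fg}\ge\frac34e^{\nu^2/4}$, which is unbounded in $\nu$.

\subsection{An uncertain feedback from prices to the factor}

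Let $F=\R^2$, $c=I$, $p(x,y)=\mathfrak n(x)\mathfrak n(y)$ and $r(x,y)=|x|$. For an odd continuous function $\alpha$ of polynomial growth, set
\[
R_\alpha(y)=\frac1{\mathfrak n(y)}\int_y^\infty\alpha\,\mathfrak n,\qquad b^\alpha=\Big(-\frac x2+\alpha(y),\ -\frac y2-xR_\alpha(y)\Big).
\]
Each $b^\alpha$ solves \eqref{eq:FP}. Take $b^0=b^\beta$ with $\beta(y)=\rho_1y+\rho_3y^3$ and $\rho_1,\rho_3\ge0$. By Remark~\ref{rem:ref}, Corollary~\ref{cor:kappa} applies with $U=x^2+y^2$. We claim that
\[
\hat\theta(x,y)=-\frac x2+\alpha(y),\qquad\lambda_\Pi=\frac18+\frac12\int\alpha^2\mathfrak n,\qquad\text{where }\alpha(y)=y\,(\rho_1+\rho_3y^2-\kappa)^+.
\]
Indeed, $\beta-\alpha$ is odd and $|\beta-\alpha|\le\kappa|y|$, so $|R_\beta-R_\alpha|\le\kappa$. Thus $b^\alpha\in\Bcal$, and $J(b^\alpha)$ is the claimed value. Conversely, $\phi=-x^2/4+x\alpha(y)$ is a limit of $C_c^2$ functions in $W^{1,2}(\mu)$, so it may be used in \eqref{eq:TV}. Since $\alpha'\ge0$ and $\int\alpha'\mathfrak n=\int y\alpha\,\mathfrak n$, it gives
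\[
\frac18+\int\Big((\beta-\kappa y)\alpha-\frac12\alpha^2\Big)\mathfrak n=\frac18+\frac12\int\alpha^2\mathfrak n.
\]
So $b^\alpha$ is a minimizer, which proves the claim.

If $\rho_3=0$, the loading on the factor is $(\rho_1-\kappa)^+$ and $\kappa^*=\rho_1$. If $\rho_3>0$, then $\kappa^*=\infty$. For $\kappa>\rho_1$ the investor then ignores the factor in the band $y^2\le(\kappa-\rho_1)/\rho_3$ and trades on it outside this band.

\subsection{Long-only portfolios}

Let $E=\{x\in(0,1)^d:x_0:=1-\sum_{i=1}^dx_i>0\}$ describe the market weights of $d+1$ stocks. Its vertices are $v_0=0$ and $v_i=e_i$. The position $\theta$ corresponds to the portfolio weights $x_i(1+\theta^\top(v_i-x))$, so the long-only constraint is
\[
C(x)=\{\theta:\theta^\top(x-v_i)\le1\text{ for }i=0,\dots,d\}.
\]
This set is compact, depends continuously on $x$, and contains a neighbourhood of $0$. Let $U_E=-\sum_{i=0}^d\log x_i$. Then $-\nabla U_E/(d+1)$ is the equally weighted portfolio, which lies in $C(x)$.

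Take $m=0$ and $B=\R^d$, and let $c$ and $p$ satisfy \cite[Assumptions~2.2 and~2.4]{IL}. The reversible diffusion of that paper, started from $p$, serves as $\P^0$, with $\eta^0=\frac12(\nabla\log p+c^{-1}\dv c)$. Suppose in addition that the relative variances are integrable:
\[
\sum_{i=0}^d\int_E\frac{c_{ii}}{x_i^2}\,p<\infty,\qquad\text{where }c_{00}=\sum_{i,j=1}^dc_{ij}.
\]
Then Assumptions~\ref{ass:ref} and~\ref{ass:reg} hold, and Theorem~\ref{thm:free} applies to the class of measures in \cite{IL}. The robust growth rate over all long-only portfolios is therefore \eqref{eq:free}. By Lemma~\ref{lem:approx} it is approached by smoothly generated long-only portfolios. So problems (1), (2) and (3) in the introduction of \cite{IL}, over arbitrary, feedback and functionally generated long-only portfolios, have the same value in every dimension. The integrability condition holds in the volatility-stabilized example of \cite[Section~3.1]{IL}.

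\appendix

\section{Construction of ergodic models}\label{app:A}

We use the stationary case of the superposition principle \cite[Theorem~2.5]{T}. Let $\tilde L$ be a diffusion operator on $\R^N$ with Borel drift and Borel positive semidefinite covariance, both integrable under a probability measure $\tilde\mu$. Suppose that $\int\tilde Lf\,d\tilde\mu=0$ for all $f\in C_c^2(\R^N)$. Then the martingale problem for $\tilde L$ has a solution on $C([0,1];\R^N)$ whose one-dimensional marginals all equal $\tilde\mu$.

\begin{lem}\label{lem:super}
Let $U$ be as in Assumption~\ref{ass:ref}\ref{it:U}. Let $b\in L^1_\loc(\mu)$ satisfy \eqref{eq:FP} and $\nabla U^\top b\in L^1(\mu)$. Then there is a law $\Q$ on $C([0,1];F)$ under which $Z$ is a semimartingale with drift $b(Z_t)$ and covariance $c(Z_t)$, and $Z_t$ has law $\mu$ for every $t$.
\end{lem}

\begin{proof}
We embed $F$ as a closed subset of a Euclidean space. Let $(\chi_j)$ be a locally finite partition of unity on $F$ by functions in $C_c^\infty(F)$, and let $\Xi_j(z)=(\chi_j(z)z,\chi_j(z))$. Choose $a_j>0$ such that
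\[
\sum_ja_j\big(\|L^b\Xi_j\|_{L^1(\mu)}+\|D\Xi_j\,c^{1/2}\|_{L^2(\mu)}\big)<\infty,
\]
where $D\Xi_j$ is the Jacobian matrix. Put $\chi=\sum_ja_j\chi_j>0$ and
\[
\Xi(z)=(\chi(z)z,\ \chi(z),\ U(z))\in\R^N,\qquad N=d+m+2.
\]
The map $\Xi$ is injective and $C^2$, and it is proper because $U$ has compact sublevel sets. So it is a homeomorphism onto a closed set.

Let $\tilde L$ have drift $(L^b\Xi)\circ\Xi^{-1}$ and covariance $(D\Xi\,c\,D\Xi^\top)\circ\Xi^{-1}$ on $\Xi(F)$, and zero coefficients elsewhere. These are integrable under $\tilde\mu=\mu\circ\Xi^{-1}$. If $f\in C_c^2(\R^N)$, then $f\circ\Xi\in C_c^2(F)$ and $(\tilde Lf)\circ\Xi=L^b(f\circ\Xi)$. By \eqref{eq:FP}, the superposition principle applies. The resulting continuous process lies in the closed set $\Xi(F)$ at rational times, hence at all times. Let $\Q$ be the law of its image under $\Xi^{-1}$.

Every $\phi\in C_c^2(F)$ equals $f\circ\Xi$ for some $f\in C_c^2(\R^N)$. Indeed, multiply $(v,a,a')\mapsto\phi(v/a)$ by a smooth cutoff that is compactly supported in $\{a>0\}$ and equals one on $\Xi(\operatorname{supp}\phi)$. Thus $\Q$ solves the martingale problem for $L^b$ on $C_c^2(F)$. We have $\int_0^1|b(Z_t)|\,dt<\infty$ a.s., because $b\in L^1_\loc(\mu)$ and each path has compact range. The semimartingale decomposition follows by localization.
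\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
After changing $b$ to $b^0$ on a null set, we may assume that $b(z)\in B(z)$ everywhere. Let $\Q$ be given by Lemma~\ref{lem:super}. Let $\P_z^0$ and $\Q_z$ be regular conditional laws given $Z_0=z$. For $\mu$-a.e.\ $z$ they solve the martingale problems for $L^{b^0}$ and $L^b$.

\emph{Step 1: concatenation.} Let $\tau_1,\tau_2,\dots$ be independent and uniform on $(0,\varepsilon)$. Set $S_0=0$ and $S_j=S_{j-1}+\tau_j+1$. Draw $Z_0$ from $\mu$, independently of $(\tau_j)$. On $[S_{j-1},S_j]$, first run $\P^0_z$ for time $\tau_j$ and then run $\Q_z$ for time one, each from the current point $z$. Let $I_t$ be the indicator that $t$ lies in a period of the first kind.

Conditionally on $(\tau_j)$, induction over the periods shows that $Z_t$ has law $\mu$ for all $t$. Since $\int_0^TI_t\,dt\le\varepsilon(T+1)$, inequality \eqref{eq:pi} holds with $I$ in place of $\pi$. Moreover, for $\phi\in C_c^2(F)$ the process
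\begin{equation}\label{eq:mp}
\phi(Z_t)-\int_0^t\big((1-I_v)L^b\phi(Z_v)+I_vL^{b^0}\phi(Z_v)\big)\,dv
\end{equation}
is a martingale in the filtration of $Z$ enlarged by $(\tau_j)$.

\emph{Step 2: the drift in the filtration of $Z$.} Let $\pi$ be the predictable projection of $I$ onto the filtration of $Z$. The integrand in \eqref{eq:mp} is integrable. Hence \eqref{eq:mp}, with $\pi$ in place of $I$, is a martingale in that filtration, and \eqref{eq:pi} holds. So the law $\P$ of $Z$ has the stated drift and has covariance $c(Z_t)$. The drift lies in $B(Z_t)$ by convexity.

\emph{Step 3: ergodicity.} The blocks $(\tau_j,(Z_{S_{j-1}+t})_{0\le t\le\tau_j+1})$ form a stationary Markov chain. Such a chain is ergodic if its bounded harmonic functions are a.s.\ constant. The transition kernel depends only on the endpoint of a block. It therefore suffices to show that a bounded Borel $f$ with $\E[f(Z_{S_1})\mid Z_0]=f(Z_0)$ is $\mu$-a.e.\ constant.

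Since $Z_0$ and $Z_{S_1}$ have the same law, $\E(f(Z_{S_1})-f(Z_0))^2=0$. Put $\bar f(z)=\E^{\Q_z}f(Z_1)$. Conditioning on $\tau_1$ and the path up to $\tau_1$ gives $\bar f(Z_{\tau_1})=f(Z_0)$ a.s. Because $\tau_1$ is uniform and independent of the reference path, this means that
\[
\bar f(Z_t)=f(Z_0)\quad\text{for a.e. }t\in(0,\varepsilon),\qquad\P^0\text{-a.s.}
\]
By stationarity of $\P^0$, the map $t\mapsto\bar f(Z_t)$ is a.e.\ constant on each of the overlapping intervals $(i\varepsilon/2,\,i\varepsilon/2+\varepsilon)$, $i\ge0$. It therefore equals $f(Z_0)$ for a.e.\ $t>0$. Now \eqref{eq:erg} under $\P^0$ gives $f(Z_0)=\int\bar f\,d\mu$ a.s., as required.

For nonnegative $f\in L^1(\mu)$, Birkhoff's theorem now yields, almost surely,
\[
\frac1j\int_0^{S_j}f(Z_t)\,dt\to\Big(1+\frac\varepsilon2\Big)\int_Ff\,d\mu,\qquad\frac{S_j}j\to1+\frac\varepsilon2.
\]
Monotonicity in the upper limit of integration gives \eqref{eq:erg}. Signed $f$ follow by linearity, so $\P\in\Pic(B)$.
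\end{proof}

\section{Proofs for Section~\ref{sec:results}}\label{app:B}

\subsection{The guarantee and the duality}

\begin{proof}[Proof of Lemma~\ref{lem:guar}]
Taking $b=b^0(z)$ in \eqref{eq:key} and completing the square gives
\[
\tfrac12|\sigma(\theta^\phi-\eta^0)|^2\le h(z,\nabla\phi)-\nabla\phi^\top b^0+\tfrac12|\sigma\eta^0|^2.
\]
So $\theta^\phi$ is locally bounded and lies in $\Hcal$. Taking expectations in It\^o's formula under $\P^0$ gives $\int L^{b^0}\phi\,d\mu=0$, which is \eqref{eq:Psi0}. Under $\P\in\Pi(B)$, \eqref{eq:key} and It\^o's formula give
\begin{align*}
\log V_T^{\theta^\phi}\ge{}&\phi(Z_T)-\phi(Z_0)-\int_0^T\Big(\tfrac12\Tr(c\nabla^2\phi)+h(\cdot,\nabla\phi)\Big)(Z_t)\,dt\\
&+\int_0^T\theta^\phi(Z_t)^\top dM_t^X-\int_0^T\nabla\phi(Z_t)^\top dM_t.
\end{align*}
Both stochastic integrals have quadratic variation $O(T)$ by \eqref{eq:erg}. Dividing by $T$ proves the bound. If $B=B_X\times\R^m$ and $\phi$ depends only on $x$, the computation uses only the decomposition of $X$.
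\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $\phi\in C_c^2(F)$, and choose $\varepsilon>0$ with $\varepsilon\sup|\nabla\phi|\le\frac12$. By Assumption~\ref{ass:coer},
\begin{equation}\label{eq:coer}
\nabla\phi(z)^\top b\le|\nabla\phi(z)|\Lambda_\varepsilon(z)+\tfrac12k(z,b_X),\qquad b\in B(z).
\end{equation}
Hence $\nabla\phi^\top b^0-k(z,b_X^0)\le h(z,\nabla\phi)\le|\nabla\phi|\Lambda_\varepsilon$, and the hypotheses of Lemma~\ref{lem:guar} hold.

Let $\Scal$ be the convex set of $b\in L^1_\loc(\mu)$ with $b\in B$ a.e.\ and $J(b)<\infty$. Give $L^1_\loc(\mu)$ its weak topology. If $b\in\Scal$ and $J(b)\le a$, then for every Borel subset $O$ of a compact set $K\subset F$ and every $\delta>0$,
\[
\int_O|b|\,d\mu\le\mu(O)\sup_K\Lambda_\delta+\delta a.
\]
So the sublevel sets of $J$ in $\Scal$ are bounded and uniformly integrable on every compact set. They are convex, and strongly closed by Fatou's lemma, hence weakly closed. By the Dunford--Pettis and Tychonoff theorems they are weakly compact.

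We may thus apply (M) to
\[
\mathcal L(b,\phi)=J(b)-\int_FL^b\phi\,d\mu,\qquad b\in\Scal,\quad\phi\in C_c^2(F),
\]
with $w_0=0$. The supremum over $\phi$ equals $J(b)$ if $b\in\Bcal$ and is infinite otherwise. Since $b^0\in\Scal\cap\Bcal$, we obtain $\min_\Bcal J=\sup_\phi\inf_\Scal\mathcal L<\infty$.

It remains to show that $\inf_\Scal\mathcal L(\cdot,\phi)=\Psi(\phi)$. The inequality $\ge$ follows from the definition of $h$. For the converse, $B$ has a sequence of Borel selections that is dense in $B(z)$ for every $z$ \cite[Theorem~14.5]{RW}. So for each $\delta>0$ there is a Borel selection $b$ with
\[
\nabla\phi^\top b-k(z,b_X)\ge h(z,\nabla\phi)-\delta.
\]
By \eqref{eq:coer}, $\frac12k(z,b_X)\le|\nabla\phi|\Lambda_\varepsilon-h(z,\nabla\phi)+\delta$, which is integrable. Together with Assumption~\ref{ass:coer} this gives $b\in\Scal$. Finally $\mathcal L(b,\phi)\le\Psi(\phi)+\delta$.
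\end{proof}

\subsection{Bounded Sharpe ratio}

\begin{proof}[Proof of Theorem~\ref{thm:sharpe}]
For $q\in\R^d$ put
\[
\ell(z,q)=q^\top b_X^0(z)-h(z,(q,0))=\min_{u\in B_X(z)}\{q^\top(b_X^0(z)-u)+k(z,u)\}.
\]
This is concave in $q$. Since $0\le k\le s^2/2$ on $B_X$,
\begin{equation}\label{eq:l1}
-2s|\sigma(z)q|\le\ell(z,q)\le s^2/2.
\end{equation}
The function $k$ is continuous because $c_X$ and $C$ are. By the continuity and interior-point hypotheses, for each compact subset of $F$ there are $a>0$ and a modulus of continuity $\omega$ such that, for $z,z'$ in that set,
\begin{equation}\label{eq:l2}
\ell(z,q)\le s^2/2-a|q|,\qquad|\bar\ell(z,q)-\bar\ell(z',q)|\le\omega(|z-z'|)(1+|q|).
\end{equation}
Here $\bar\ell(z,q)=(\ell(z,q)-\ell(z,0))p(z)$.

By \eqref{eq:l1} and Assumption~\ref{ass:reg}, Lemma~\ref{lem:guar} applies to every $\psi\in C_c^2(E)$. It gives
\begin{equation}\label{eq:weak}
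\Psi(\psi)=\int_F\ell(z,\nabla\psi(x))\,d\mu\le\lambda_\Pi.
\end{equation}

\emph{Step 1: bounding the factor drift.} Choose a continuous $w:F\to(0,\infty)$ with $w|\nabla U_D|\in L^1(\mu)$, and set
\[
B_n(z)=B_X(z)\times\{v:|v-b_Y^0(z)|\le nw(z)\}.
\]
These sets are locally bounded, and $|\nabla U^\top b|\le|\nabla U^\top b^0|+2s|\sigma\nabla U_E|+nw|\nabla U_D|$ on $B_n$. So Theorem~\ref{thm:main} applies to the class $\Pic(B_n)\subset\Pi$. Denote its value by $\lambda_n$ and its optimizer by $\hat\theta_n$. The $\lambda_n$ decrease to a limit $\bar\lambda\ge0$, and
\begin{equation}\label{eq:upper}
\lambda_\Pi\le\inf_{\P\in\Pi}g^*(\P)\le\bar\lambda.
\end{equation}
By \eqref{eq:main} and \eqref{eq:Psi0} there are $\phi_n\in C_c^2(F)$ with
\begin{equation}\label{eq:phin}
\int_F\ell(z,\nabla_x\phi_n)\,d\mu-n\int_Fw|\nabla_y\phi_n|\,d\mu\ge\bar\lambda-\frac1n.
\end{equation}

By \eqref{eq:l1} and \eqref{eq:l2}, $\nabla_x\phi_n$ is bounded in $L^1_\loc(F)$ and $\nabla_y\phi_n\to0$ in $L^1_\loc(F)$. Subtract from $\phi_n$ its mean over a fixed ball. The set $F$ is connected. So by the Poincar\'e inequality and compactness in $BV$, a subsequence converges in $L^1_\loc$ and a.e.\ to some $\hat\phi\in BV_\loc(F)$. The $y$-derivatives of $\hat\phi$ vanish and $D$ is connected. Hence $\hat\phi$ is a function of $x$ alone, and $\hat\phi\in BV_\loc(E)$.

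\emph{Step 2: truncation.} For $N>0$ define
\[
f_n=\max\{\min\{\phi_n,N-U_E\},-N\}+N,\qquad f=\max\{\min\{\hat\phi,N-U_E\},-N\}+N.
\]
These functions take values in $[0,2N]$, and they vanish for $x$ outside the compact set $K=\{U_E\le2N\}$. Also $f_n\to f$ a.e. The field $v_n=\nabla_xf_n$ equals one of $\nabla_x\phi_n$, $-\nabla U_E$ and $0$ at almost every point. So $v_n$ is bounded in $L^1_\loc(F)$, and the total variation $|Df|(E)$ is finite.

Let $O_N=\{z:-N<\hat\phi(x)<N-U_E(x)\}$. At almost every point of $O_N$ we have $v_n=\nabla_x\phi_n$ for large $n$. From \eqref{eq:l1}, \eqref{eq:phin} and dominated convergence,
\begin{equation}\label{eq:vn}
\liminf_{n\to\infty}\int_F\ell(z,v_n)\,d\mu\ge\bar\lambda-\varepsilon_N,\qquad\varepsilon_N:=\int_{F\setminus O_N}\Big(\frac{s^2}2+2s|\sigma\nabla U_E|\Big)\,d\mu.
\end{equation}
Note that $\varepsilon_N\to0$ as $N\to\infty$.

\emph{Step 3: smoothing.} This step adapts the classical use of Jensen's inequality for functionals of linear growth \cite{GS}. Let $\rho_\delta$ be a standard mollifier on $\R^d$; convolutions are in $x$ only. Let $K'\subset E$ be a compact neighbourhood of $K$, and take $\delta$ so small that $K'$ contains the closed $\delta$-neighbourhood of $K$. Put $\psi_\delta=\rho_\delta*f\in C_c^\infty(E)$. We claim that
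\begin{equation}\label{eq:claim}
\liminf_{\delta\to0}\Psi(\psi_\delta)\ge\bar\lambda-\varepsilon_N.
\end{equation}

Fix a compact set $D'\subset D$, and let $\omega$ be the modulus in \eqref{eq:l2} for $K'\times D'$. Recall that $\bar\ell(z,0)=0$. For $(x,y)\in K'\times D'$, Jensen's inequality and \eqref{eq:l2} give
\[
\bar\ell\big((x,y),\rho_\delta*v_n(x,y)\big)\ge\int_K\rho_\delta(x-x')\Big(\bar\ell\big((x',y),v_n(x',y)\big)-\omega(\delta)\big(1+|v_n(x',y)|\big)\Big)\,dx'.
\]
Integrate over $K'\times D'$ and add $\int_{E\times D'}\ell(z,0)\,d\mu$ to both sides. The result is
\[
\int_{E\times D'}\ell(z,\rho_\delta*v_n)\,d\mu\ge\int_{E\times D'}\ell(z,v_n)\,d\mu-a'\omega(\delta),
\]
where $a'=\sup_n\int_{K\times D'}(1+|v_n|)\,dz<\infty$. As $n\to\infty$, $\rho_\delta*v_n=(\nabla\rho_\delta)*f_n$ converges boundedly and a.e.\ to $\nabla\psi_\delta$. With \eqref{eq:l1} and \eqref{eq:vn} we obtain
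\[
\int_{E\times D'}\ell(z,\nabla\psi_\delta)\,d\mu\ge\bar\lambda-\varepsilon_N-\frac{s^2}2\mu\big(E\times(D\setminus D')\big)-a'\omega(\delta).
\]
On the remaining set we use \eqref{eq:l1} and $\int|\nabla\psi_\delta|\,dx\le|Df|(E)$, which give
\[
\int_{E\times(D\setminus D')}\ell(z,\nabla\psi_\delta)\,d\mu\ge-2s\,|Df|(E)\sup_{x\in K'}\int_{D\setminus D'}(1+\Tr c_X)p\,dy.
\]
Add the two estimates and let $\delta\to0$. Then let $D'$ increase to $D$. The supremum tends to zero by Dini's theorem and Assumption~\ref{ass:reg}. This proves \eqref{eq:claim}. Together with \eqref{eq:weak} and \eqref{eq:upper}, it gives
\[
\lambda_\Pi=\inf_{\P\in\Pi}g^*(\P)=\bar\lambda=\sup_{\psi\in C_c^2(E)}\Psi(\psi).
\]

\emph{Step 4: the optimal strategy.} As $\delta\to0$ we have $\nabla\psi_\delta\to\nabla f$ a.e. Moreover $\nabla f=\nabla\hat\phi$ a.e.\ on $O_N$ \cite[Proposition~3.73 and Theorem~3.83]{AFP}. By a diagonal choice of $N$ and $\delta$, there are $\psi_j\in C_c^\infty(E)$ with $\Psi(\psi_j)\to\lambda_\Pi$ and $\nabla\psi_j\to\nabla\hat\phi$ a.e.

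Since $B_X(z)$ is compact, the pointwise game \eqref{eq:h} at $(q,0)$ has a saddle point. Thus $\vartheta(z,(q,0))=\theta^*(z,u)$ for some $u\in B_X(z)$, and so $|\sigma\vartheta|\le s$. The map $q\mapsto\vartheta(z,(q,0))$ is continuous, being the unique and bounded minimizer of a jointly continuous function over a fixed closed set. It follows that $\hat\theta$ is locally bounded, lies in $\Hcal\cap\Theta$, and is the limit of $\theta^{\psi_j}$ in $\Hcal$.

Under every $\P\in\Pi^X(B_X)$, estimate \eqref{eq:tame} holds for $\theta=\theta^{\psi_j}$ with $\zeta\le s$, because it now uses \eqref{eq:erg} only for bounded functions. With Lemma~\ref{lem:guar} this gives $g(\hat\theta;\P)\ge\lambda_\Pi$.

Finally, Theorem~\ref{thm:main}\ref{it:m3} for $\Pic(B_n)$ gives
\[
\inf_{\P\in\Pi}g(\theta;\P)\le\lambda_n-\tfrac12\|\theta-\hat\theta_n\|^2,\qquad\theta\in\Hcal\cap\Theta.
\]
Taking $\theta=\hat\theta$ shows that $\hat\theta_n\to\hat\theta$ in $\Hcal$. Letting $n\to\infty$ for general $\theta$ then proves \eqref{eq:loss}.
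\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:target}]
Here $\vartheta(z,(q,0))$ minimizes $\frac12|\sigma\theta|^2+s|\sigma(q-\theta)|$. So $\sigma\vartheta$ is the projection of $\sigma q$ onto the ball of radius $s$. This is \eqref{eq:intro}, with $\hat\theta=0$ where $\nabla\hat\phi=0$.

Let $\hat b_n$ be a minimizer for $B_n$ in the preceding proof. Its first component is $c_X\hat\theta_n$, and $\lambda_n=\frac12\|\hat\theta_n\|^2$. Apply It\^o's formula under the law that Lemma~\ref{lem:super} assigns to $\hat b_n$. This shows that \eqref{eq:ibp} holds with $\hat\theta_n$ in place of $\eta^0$. Letting $n\to\infty$ gives \eqref{eq:EL}, the identity $\lambda_\Pi=\frac12\|\hat\theta\|^2$, and $\hat\theta-\eta^0\perp\Gcal$. So $\theta^{\rm fg}$ is also the projection of $\hat\theta$ onto $\Gcal$, and \eqref{eq:gain} follows.

If $\mu(|\sigma\theta^{\rm fg}|>s)>0$, then $\hat\theta\ne\theta^{\rm fg}$ and hence $\lambda_\Pi>\lambda^{\rm fg}$. Otherwise we may take $u=c_X\theta^{\rm fg}$ in the definition of $\ell$. This gives $\Psi(\psi)\le\langle\nabla\psi,\eta^0-\theta^{\rm fg}\rangle+\lambda^{\rm fg}=\lambda^{\rm fg}$ for all $\psi\in C_c^2(E)$.
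\end{proof}

\subsection{Free asset drift}

\begin{lem}\label{lem:approx}
Let Assumptions~\ref{ass:ref} and~\ref{ass:reg} hold, and let $\bar C$ be as in Theorem~\ref{thm:free}; for instance $\bar C=\R^d$. Let $\phi\in W^{1,2}_\loc(E)$ satisfy $\nabla\phi\in\Hcal$ and $\nabla\phi\in\bar C$ a.e. Then there are $\psi_j\in C_c^\infty(E)$ such that $\nabla\psi_j(x)\in\bar C(x)$ for all $x$ and $\nabla\psi_j\to\nabla\phi$ in $\Hcal$.
\end{lem}

\begin{proof}
The function $f=\max\{\min\{\phi,N-\varepsilon_0U_E\},-N\}+N$ has compact support in $E$. Its gradient is a.e.\ one of $\nabla\phi$, $-\varepsilon_0\nabla U_E$ and $0$, so it lies in $\bar C$. By dominated convergence, $\nabla f\to\nabla\phi$ in $\Hcal$ as $N\to\infty$.

Fix $N$ and a compact neighbourhood $K'$ of the support of $f$. By continuity and convexity, the sets $\bar C(x)$, $x\in K'$, contain a common ball about $0$. So for $a\in(0,1)$ and small $\delta$ we have $a\bar C(x')\subset\bar C(x)$ whenever $x,x'\in K'$ and $|x-x'|\le\delta$. Then $\psi=a\,\rho_\delta*f$ satisfies $\nabla\psi(x)\in\bar C(x)$ everywhere. As $a\to1$ and $\delta\to0$, $\nabla\psi\to\nabla f$ in $L^2(K')$. The convergence also holds in $\Hcal$, because $A$ is bounded on $K'$.
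\end{proof}

We also use de Rham's theorem in the following form. If a field in $L^2_\loc$ on an open set is a distributional limit of gradients, then it is the gradient of a function in $W^{1,2}_\loc$.

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
Here $k(z,u)=\frac12|\sigma^{-1}u|^2$. For $b\in B_\kappa(z)$, the component $b_Y$ is locally bounded, and
\begin{gather*}
|b_X|\le\frac{\Tr c_X}{2\varepsilon}+\varepsilon k(z,b_X),\\
|\nabla U^\top b|\le|\nabla U^\top b^0|+|\sigma\nabla U_E|^2+\tfrac12|\sigma\eta^0|^2+\kappa r|\nabla U_D|+k(z,b_X).
\end{gather*}
So Assumption~\ref{ass:coer} holds. From \eqref{eq:h} we find $\vartheta(z,q)=q_X$ and $h(z,q)=\frac12|\sigma q_X|^2+q_Y^\top b_Y^0+\kappa r|q_Y|$. Now \eqref{eq:Psi0} gives \eqref{eq:TV}.

Apply \eqref{eq:loss} to gradients $\nabla\psi_j\to\theta^{\rm fg}$ with $\psi_j\in C_c^2(E)$. Their growth rates are $G(\nabla\psi_j)$, so
\begin{equation}\label{eq:kap}
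\lambda_\Pi\ge\lambda^{\rm fg}+\tfrac12\|\hat\theta-\theta^{\rm fg}\|^2.
\end{equation}
For all $\theta\in\Hcal$ we have $G(\theta)=\lambda^{\rm fg}+\langle\eta^0-\theta^{\rm fg},\theta\rangle-\frac12\|\theta-\theta^{\rm fg}\|^2$. If $\kappa\ge\kappa^*$, then \eqref{eq:TV} gives $\lambda_\Pi\le\lambda^{\rm fg}$. By \eqref{eq:kap}, equality holds and $\hat\theta=\theta^{\rm fg}$.

Conversely, suppose that $\lambda_\Pi=\lambda^{\rm fg}$. Then $\hat b_X=c_X\theta^{\rm fg}$ by \eqref{eq:kap}. Subtracting the equations \eqref{eq:FP} for $\hat b$ and $b^0$ gives
\[
\langle\eta^0-\theta^{\rm fg},\nabla_x\phi\rangle=\int_F(\hat b_Y-b_Y^0)^\top\nabla_y\phi\,d\mu\le\kappa\int_Fr|\nabla_y\phi|\,d\mu.
\]
So $\kappa\ge\kappa^*$.

Finally suppose that $\hat\theta$ depends only on $x$. Let $(\phi_j)$ be a maximizing sequence in \eqref{eq:TV}, so that $\nabla_x\phi_j\to\hat\theta$ in $\Hcal$. Average $\phi_j$ in $y$ against a probability density in $C_c^\infty(D)$. This shows that $\hat\theta$ is a limit of gradients in $L^2_\loc(E)$. By de Rham's theorem and Lemma~\ref{lem:approx}, $\hat\theta\in\Gcal$. Then $\lambda_\Pi\le\lim_jG(\nabla_x\phi_j)=G(\hat\theta)\le\lambda^{\rm fg}$, and again $\kappa\ge\kappa^*$.
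\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\lambda'$ be the supremum on the right side of \eqref{eq:free}. Lemma~\ref{lem:approx} and \eqref{eq:master} give $\lambda_\Pi\ge\lambda'$.

For the upper bound, let $\Gamma$ and $W$ be the matrices with columns $\Gamma_i$ and $W_j$. Choose a continuous $w>0$ such that $w(1+|\Gamma|+|W|)|\nabla U|\in L^1(\mu)$, and set
\[
B_n(z)=\{b^0(z)+(u,\Gamma(z)u+W(z)v):\ |u|\le nw(z),\ |v|\le nw(z)\}\subset B(z).
\]
Theorem~\ref{thm:main} applies to $\Pic(B_n)\subset\Pi$. Its values decrease to some $\bar\lambda\ge\inf_\Pi g^*\ge0$. By \eqref{eq:h} and \eqref{eq:Psi0} there are $\phi_n\in C_c^2(F)$ and $\theta_n\in\Hcal$, with $\theta_n(z)\in C(z)$, such that
\[
G(\theta_n)-n\int_Fw\Big(|\nabla_x\phi_n+\Gamma^\top\nabla_y\phi_n-\theta_n|+|W^\top\nabla_y\phi_n|\Big)\,d\mu\ge\bar\lambda-\frac1n.
\]
Thus $(\theta_n)$ is bounded in $\Hcal$, and a subsequence has a weak limit $\hat\theta$. By convexity, $\hat\theta\in C$ a.e.\ and $G(\hat\theta)\ge\bar\lambda$. Both penalized expressions tend to zero in $L^1_\loc(F)$, hence in distributions.

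Differential operators with smooth coefficients preserve distributional convergence. So every iterated bracket of the $W_j$, applied to $\phi_n$, tends to zero in distributions. Locally, each $\partial_{y_i}$ is a combination with smooth coefficients of finitely many of the $W_j$ and their brackets. Therefore $\nabla_y\phi_n\to0$, and then $\nabla\phi_n\to(\hat\theta,0)$, in distributions. By de Rham's theorem and connectedness of $D$, we have $\hat\theta=\nabla\hat\phi(x)$ for some $\hat\phi\in W^{1,2}_\loc(E)$.

For a.e.\ $x$ we have $\nabla\hat\phi(x)\in C(x,y)$ for a.e.\ $y$. Since $C$ has closed graph, this holds for all $y$, so $\nabla\hat\phi\in\bar C$ a.e. Hence
\[
\lambda'\ge G(\nabla\hat\phi)\ge\bar\lambda\ge\inf_{\P\in\Pi}g^*(\P)\ge\lambda_\Pi\ge\lambda',
\]
which proves \eqref{eq:free}.

Let $\psi_j$ approximate a maximizer $\hat\phi$ as in Lemma~\ref{lem:approx}. The claim for tame laws follows from \eqref{eq:tame}, using a version of $\nabla\hat\phi$ with values in $\bar C$. For the last claim, define $V^j=V^{\nabla\psi_j}$ on every path by \eqref{eq:master}. Choose $N_j\ge j$ such that $|\nabla\psi_j|\le N_j$ and
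\[
\log V_t^j\le N_j\Big(1+\int_0^t\Tr c_X(Z_v)\,dv\Big).
\]
Let $a_j$ be proportional to $e^{-N_j^2}$, with $\sum_ja_j=1$. In the manner of \cite{Co}, set
\[
V=\sum_ja_jV^j,\qquad\theta=\frac1V\sum_ja_jV^j\nabla\psi_j(X).
\]
Both series converge absolutely and locally uniformly in time on every path. So $\theta$ is continuous and adapted, and $\theta_t\in\bar C(X_t)$ because this set is closed and convex. Dominated convergence for stochastic integrals gives $V^\theta=V$. Therefore $g(\theta;\P)\ge\sup_jG(\nabla\psi_j)=\lambda_\Pi$ for every $\P\in\Pi$.
\end{proof}

\end{document}
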